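# Do-Calculus for Finite Samples: Sampling and Estimating Identifiable Effects under a Smooth Positive Density

Claude

*Autonomous unpublished manuscript*

## Abstract

The do-calculus turns an observational distribution into an interventional one. We ask whether it can also turn an observational *sample* into an interventional *sample*, to which any statistical method could then be applied. Let each observed variable be finite-valued or lie in $[0,1]$, and let the unknown joint density be $s$-Hölder and bounded away from zero. Suppose that $d$ variables are continuous and that $d_O$ of these belong to the outcome. We prove that if $s>\max\{d_O/2,\,d/4\}$, then for every identifiable effect of discrete treatments, $n$ observations can be converted into $cn$ draws that are jointly within $o(1)$, in total variation, of an i.i.d. interventional sample. The threshold is sharp over the class of identifiable effects: below it, the conclusion already fails for covariate adjustment. Under the same conditions, pooling the sampler over subsamples yields a single probability measure whose estimate of every bounded expectation attains the nonparametric efficiency bound. If $k$ further continuous variables are set to fixed values, we obtain any $o(n^{2s/(2s+k)})$ draws, which is the best possible order in the worst case.

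## 1. Introduction

An analyst who has removed confounding from a data set rarely has only one question to ask. She may want a mean, several quantiles, a rank test and a check of some independence. In a randomized experiment, standard methods answer all of these from one sample. With observational data, each question usually needs its own correction and its own theory, and both change with the causal graph.

Ćevid et al. (2022) advocate a different workflow. Their Distributional Random Forest (DRF) adjusts for covariates once, without reference to a target. It then passes weights, or a resampled data set, to an arbitrary second method. They suggest that this could be a way to carry out the do-calculus on finite samples, and illustrate it with the adjustment formula and a nested counterfactual. Their guarantees concern consistency at a test point, which does not justify treating the output of the first step as data.

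We study the strongest form of this proposal:

$$
\text{observational sample of size } n\ \xrightarrow{\ \text{1) target-free sampler}\ }\ \text{interventional sample of size } m\ \xrightarrow{\ \text{2) any method}\ }\ \text{inference}.
$$

We require the *joint* law of the $m$ draws to be close in total variation to that of an i.i.d. interventional sample. Every test, confidence set and estimator then behaves as it would on experimental data.

Learning the interventional distribution and sampling from the estimate cannot achieve this with $m$ of order $n$. All draws would share the same estimation error, which is of order at least $n^{-1/2}$ and can be detected from $m$ draws. We therefore never form such an estimate. Each draw is computed from a few observations that no other draw uses, and its law is exactly the identification formula evaluated at a smoothed version of the true density. The only remaining error is smoothing bias, which can be made much smaller than $n^{-1/2}$.

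### 1.1 Related work and our contribution

The algorithm of Tian and Pearl (2002) expresses an interventional distribution through marginals, products and quotients of the observed distribution. It succeeds whenever the do-calculus does (Shpitser and Pearl, 2006; Huang and Valtorta, 2006); see also Richardson et al. (2023). We call such effects identifiable.

Several papers generate interventional data. Bhattacharyya et al. (2022) learn generators for discrete variables. Rahman et al. (2024) reduce sampling of an identifiable effect to conditional generative modeling. Luedtke and Fukumizu (2025) give doubly robust generators for covariate adjustment. These results concern the law of a single generated draw. Closest in aim are Thams et al. (2023), who resample the data so that an existing test can be applied. They need a reweighting factor that is known or accurately estimated, and their general scheme gives $m=o(\sqrt n)$. For known bounded weights they also consider rejection sampling. Our joint total variation criterion is the deficiency of Le Cam, also used in sample amplification (Axelrod et al., 2020).

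For scalar effects in general graphs, first-order estimators (Jung et al., 2021; Bhattacharya et al., 2022) need products of nuisance errors to be $o(n^{-1/2})$. For $s$-Hölder functions of $d$ variables this means $s>d/2$. The threshold $d/4$ is known for integral functionals of a density (Bickel and Ritov, 1988; Birgé and Massart, 1995). It is also known for covariate adjustment and related doubly robust functionals (Robins et al., 2008, 2009; Liu et al., 2017), where the last paper needs no smoothness of the covariate density. We know of no such result for all identifiable effects.

Our contribution, for smooth positive densities, has three parts. First, we give one sampler for all identifiable effects. With discrete treatments and $s>\max\{d_O/2,d/4\}$, it returns a sample of linear size. Second, under the same conditions we obtain a single estimate of the interventional distribution that is efficient for all bounded expectations. For a discrete outcome, or the mean of a smooth function of the outcome, $s>d/4$ suffices in every graph. Third, we show that the sampling threshold is already necessary, up to its boundary, for covariate adjustment. In this sense no identifiable effect needs more smoothness than the simplest one.

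We borrow three tools. These are Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005), sparse grids (Smolyak, 1963), and the variance bound for subsampled U-statistics (Hoeffding, 1948) that also underlies the theory of forests (Wager and Athey, 2018; Ćevid et al., 2022). Factories have been used for exact simulation from known models (Łatuszyński et al., 2011), and related truncations of tensor-product expansions appear in Robins et al. (2008).

## 2. Method

### 2.1 Identification Formulas

Let $\mathbf V=(V_j)_j$ be the vector of observed variables, with values in a product space $\mathcal V$. Each factor is a finite set or $[0,1]$ and carries the uniform probability measure. We write $\mu$ for any product of these measures. We observe $n$ i.i.d. copies of $\mathbf V$ with $\mu$-density $p$.

For known $s>0$ and $L\ge2$, the model $\mathcal P$ consists of the densities with the following properties.

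- **(A1)** (*Positivity*) $L^{-1}\le p\le L$.
- **(A2)** (*Smoothness*) For each value of the discrete variables, $p$ has $s$-Hölder norm at most $L$. This norm bounds the derivatives up to order $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constants of the highest ones.

A *formula* $F$ maps a positive function $q$ on $\mathcal V$ to another such function $F(q)$. It is built by finitely many applications of the following rules.

- **(F1)** (*Inputs*) $F(q)=q$ is a formula, and so is any known positive $s$-Hölder function.
- **(F2)** (*Algebra*) Products and reciprocals of formulas are formulas.
- **(F3)** (*Marginalization*) A coordinate may be integrated out against $\mu$. The result is viewed as constant in that coordinate.
- **(F4)** (*Substitution*) A discrete coordinate may be replaced by a constant.

A *query* consists of a formula $F$, a set $O$ of outcome coordinates, and a disjoint set $K$ of $k\ge0$ continuous coordinates fixed at a value $\mathbf a$. With $\mathbf u$ collecting all other coordinates, define

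$$
T_q(\mathbf y)=\int F(q)(\mathbf y,\mathbf a,\mathbf u)\,d\mu(\mathbf u),\qquad dQ_q=\frac{T_q}{\int T_q\,d\mu}\,d\mu. \tag{1}
$$

Every identifiable effect has the form $Q_p$. Discrete treatments are handled by (F4), and continuous treatments form the set $K$. For the latter, (1) is the version of the effect that is continuous in $\mathbf a$. Identifiable conditional effects also have this form. The graph is used only to obtain $F$, and our results hold for all $p\in\mathcal P$.

Let $d_O$ be the number of continuous coordinates in $O$. Let $R$ be the set of continuous coordinates outside $O\cup K$, and put

$$
d_R=|R|,\qquad d=d_O+d_R,\qquad D=\max\{d_O,\ d/2\}.
$$

If $d=0$, all terms below with $d$ or $D$ in a denominator of the exponent are omitted.

### 2.2 Smoothing Operator

Let $S$ be a set of continuous coordinates and $h$ a power of $1/2$. We write $\Pi^S_h$ for the $L^2(\mu)$ projection, acting on the coordinates in $S$, onto functions that are polynomials of degree at most $\lceil s\rceil$ in each variable on each dyadic cube of side $h$. It is the identity if $S$ is empty. The superscript $O$ refers to the continuous outcome coordinates.

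The data can resolve almost $n$ boxes, but we are free to choose their shapes. Errors along the outcome coordinates enter (1) directly, whereas errors along $R$ are damped by integration. We therefore combine several shapes. Fix an integer $J\ge1$, a resolution $M\ge1$ and a dyadic width $h$, with $h=1$ if $k=0$. For $\ell=0,\dots,J$, let $\alpha_\ell$ and $\beta_\ell$ be the largest powers of $1/2$ with

$$
\alpha_\ell\le M^{-\frac1{d_O}\left(1-\frac{\ell d_R}{Jd}\right)},\qquad \beta_\ell\le M^{-\frac{\ell}{Jd}}.
$$

The widths $\alpha_\ell$ are not needed if $d_O=0$. Put $\Gamma_0=\Pi^R_{\beta_0}$ and $\Gamma_\ell=\Pi^R_{\beta_\ell}-\Pi^R_{\beta_{\ell-1}}$ for $\ell\ge1$, and define

$$
\Lambda=\Pi^K_h\sum_{\ell=0}^J\Pi^O_{\alpha_\ell}\Gamma_\ell. \tag{2}
$$

This is a signed sum of $2J+1$ projections. Each acts separately on the boxes of a partition of $\mathcal V$, where a box also fixes the values of the discrete coordinates. Every box $B$ satisfies $\mu(B)\gtrsim h^k/M$.

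### 2.3 Running the Formula on Coins

Call a function *admissible* if its values lie in $[1/(2L),2L]$. Suppose that the data have density $q$ and that $q$ and $\Lambda q$ are admissible. A $\theta$-coin is a Bernoulli variable with mean $\theta$. We use the following result of Nacu and Peres (2005).

> *Let $I\subset(0,1)$ be a closed interval and $g:I\to(0,1)$ real analytic. There is an algorithm that, for every unknown $\theta\in I$, turns i.i.d. $\theta$-coins into an exact $g(\theta)$-coin. The number of coins that it reads has exponential tails.*

Such an algorithm is called a factory. Its tail bound is uniform over $I$. Indeed, the event that more than $t$ coins are read depends only on the first $t$, so changing $\theta$ to $\theta'$ multiplies its probability by at most $\max\{\theta'/\theta,(1-\theta')/(1-\theta)\}^t$. Compactness of $I$ gives uniformity.

For every formula $F$ we construct a procedure which, called at $\mathbf v\in\mathcal V$, returns a coin with mean

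$$
c_F\,F(\Lambda q)(\mathbf v)\in[\theta_F,\,1/2],
$$

where $c_F,\theta_F>0$ are known constants.

- **Inputs.** The coin for a known function needs no data. The coin for $\Lambda q$ is built in Appendix A from previously unused observations near $\mathbf v$.
- **Product.** Call both procedures and multiply the coins.
- **Reciprocal.** Apply the factory for $\theta\mapsto\theta_F/(2\theta)$ to repeated calls of the procedure for $F$.
- **Marginalization.** Redraw the coordinate uniformly and call the procedure for $F$.
- **Substitution.** Set the coordinate to its value and call the procedure for $F$.

One *trial* draws $(\mathbf y,\mathbf u)$ from $\mu$, calls the procedure at $(\mathbf y,\mathbf a,\mathbf u)$, and accepts $\mathbf y$ if the coin equals one. The sampler performs $\lceil2m/\theta_F\rceil$ trials and returns the first $m$ accepted values. If it runs out of observations or acceptances, it returns a fixed default output.

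## 3. Theoretical Results

For a given query, define

$$
\Delta_n(m)=\inf\ \sup_{p\in\mathcal P}\ \mathrm{TV}\big(\text{law of the output},\ Q_p^{\otimes m}\big).
$$

The infimum is over all randomized maps from $n$ observations to $m$ outputs. Since outputs can be discarded, $\Delta_n(m)$ is nondecreasing in $m$. Constants may depend on the query, $s$, $L$ and the fixed tuning parameters, but not on $n$, $m$ or $p$. All proofs are in Appendix B.

### 3.1 Sampling from Identifiable Effects

The first result requires no smoothness. It says that the sampler introduces essentially no error beyond replacing $q$ by $\Lambda q$.

**Proposition 1.** *Fix $J$ and $\epsilon\in(0,1)$. There are $c_1,c_2,C>0$ with the following property. Let $m\le c_1nh^k$ and $M=m^{1-\epsilon}$, and let the data have a density $q$ such that $q$ and $\Lambda q$ are admissible. Then the output can be coupled to agree with an i.i.d. sample of size $m$ from $Q_{\Lambda q}$, except with probability at most $Cn\exp(-c_2m^{\epsilon/2})$.*

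Combining this with a bound on the smoothing bias gives our main result.

**Theorem 2.** *Consider any query, under (A1) and (A2).*

*(a) Let $k=0$. For every $\eta>0$ there are $c,C,\gamma>0$ such that*

$$
\Delta_n(m)\le C\sqrt m\;n^{-s/D+\eta}+Ce^{-n^\gamma}\qquad\text{for all } m\le cn.
$$

*In particular, if $s>\max\{d_O/2,d/4\}$, then $\Delta_n(\lfloor cn\rfloor)=O(n^{-\tau})$ for some $c,\tau>0$.*

*(b) Let $k\ge1$ and $s>\max\{d_O/2,d/4\}$, and put $m_*=n^{2s/(2s+k)}$. There are $C,\tau>0$ such that*

$$
\Delta_n(m)\le C\,(m/m_*)^{1/2+s/k}+Cn^{-\tau}\qquad\text{for all } m.
$$

The shape of the graph, the hidden variables and the depth of the formula affect only the constants.

### 3.2 Efficiency of the Induced Estimates

Keeping $cn$ draws loses a constant factor in variance. This loss disappears if the sampler is averaged over subsamples, as trees are in a forest.

Let $k=0$ and $b=\lfloor n^\rho\rfloor$ for some $\rho<1$. Independently $\lceil(n/b)\log n\rceil$ times, draw $b$ observations without replacement and run the sampler of Theorem 2(a) on them. Let $\hat Q_n$ be the empirical measure of all outputs.

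Write $Qf=\int f\,dQ$. For bounded $f$, let $\phi_f$ be the nonparametric efficient influence function of $Q_pf$. It is determined by $\int\phi_f\,p\,d\mu=0$ and

$$
\frac{d}{dt}Q_{p+t\delta}f\Big|_{t=0}=\int\phi_f\,\delta\,d\mu\qquad\text{for all bounded }\delta\text{ with }\int\delta\,d\mu=0.
$$

Its existence is part of Lemma 6.

**Theorem 3.** *Let $k=0$ and $s>\max\{d_O/2,d/4\}$. The parameters $J,\epsilon,\rho$ can be chosen so that, for every $p\in\mathcal P$ and every bounded measurable $f$,*

$$
\sqrt n\,\big(\hat Q_nf-Q_pf\big)=\frac1{\sqrt n}\sum_{i=1}^n\phi_f(\mathbf V_i)+o_P(1).
$$

The estimate $\hat Q_n$ does not depend on $f$, and its construction never evaluates an influence function. Since it is a probability measure, all estimates derived from it are compatible with each other. Efficiency refers to the model with no restrictions on $p$. Constraints implied by the graph may permit a smaller variance.

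**Corollary 4.** *Let $k=0$ and $s>d/4$. For every query and every $s$-Hölder function $f$ of the outcome, $Q_pf$ has an estimator that is asymptotically linear with influence function $\phi_f$ at every $p\in\mathcal P$.*

### 3.3 Sharpness

The lower bounds hold for all algorithms.

**Theorem 5.** *Consider the graph $\mathbf X\to A\to Y$, $\mathbf X\to Y$, with $\mathbf X\in[0,1]^d$ and binary $A$ and $Y$. Take as the query the law of $(X_1,\dots,X_{d_O},Y)$ under $do(A=1)$, where $0\le d_O\le d$.*

*(a) If $s<d/4$ and $m/n^{8s/(4s+d)}\to\infty$, then $\liminf\Delta_n(m)\ge1/2$.*

*(b) If $s<d_O/2$ and $m/n^{4s/(2s+d_O)}\to\infty$, then $\Delta_n(m)\to1$.*

*Now consider instead the graph $\mathbf A\to Y$ with $\mathbf A\in[0,1]^k$, $k\ge0$, and binary $Y$. Take as the query the law of $Y$ under $do(\mathbf A=\mathbf a)$.*

*(c) If $m/n^{2s/(2s+k)}\to\infty$, then $\liminf\Delta_n(m)\ge1/2$.*

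The exponents in (a) and (b) are smaller than one. Hence, for each pair $(d_O,d)$ and $k=0$, all identifiable effects admit samples of linear size above $\max\{d_O/2,d/4\}$, and some effect does not below it.

Part (a) is the known obstruction to estimating a scalar effect (Robins et al., 2009). Part (b) is specific to sampling. The intervention can amplify a fine oscillation of the density, and an isolated observation carries too little information to reproduce the amplified oscillation.

## 4. Applications

Throughout this section we assume (A1) and (A2).

### 4.1 Effects beyond Covariate Adjustment

In the napkin graph, the effect is

$$
p(y\mid do(a))=\frac{\int p(a,y\mid z,w)\,p(w)\,dw}{\int p(a\mid z,w)\,p(w)\,dw},
$$

where the right side does not depend on $z$ in the model and may be averaged over it. With binary $A,Y$ and continuous scalar $Z,W$, we have $d_O=0$ and $d=2$. Theorems 2 and 3 apply for $s>1/2$.

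The front-door formula and the longitudinal g-formula are covered in the same way. With discrete treatments and outcome, and $d$ continuous variables in total, both need only $s>d/4$.

### 4.2 Testing Verma Constraints

For four continuous variables, the Verma constraint states that $\int p(v_4\mid v_1,v_2,v_3)\,p(v_2\mid v_1)\,dv_2$ does not depend on $v_1$. Take

$$
F(p)=p(v_1)\,p(v_2\mid v_1)\,p(v_4\mid v_1,v_2,v_3),\qquad O=\{1,3,4\}.
$$

The constraint holds exactly when $V_1$ is independent of $(V_3,V_4)$ under $Q_p$. If $s>3/2$, any independence test can be applied to $\lfloor cn\rfloor$ outputs of the sampler. Uniformly over $\mathcal P$, its level and power are within $O(n^{-\tau})$ of those on a true sample of that size from $Q_p$. No conditional distribution needs to be known.

### 4.3 Fairness

The counterfactual wage distribution studied by Ćevid et al. (2022) is $\int p(w\mid\text{male},\mathbf x)\,p(\mathbf x\mid\text{female})\,d\mathbf x$. This is a formula with two uses of (F4). Suppose that the wage is bounded and continuous, and that there are $d_R$ continuous covariates. For $s>\max\{1/2,(d_R+1)/4\}$, we obtain a linear number of counterfactual wages, and one estimate that is efficient for each value of their distribution function.

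## 5. Conclusion

For smooth positive densities, the two-step approach works for the whole do-calculus. With discrete treatments and $s>\max\{d_O/2,d/4\}$, one target-free step gives an interventional sample of linear size, and averaging that step gives efficient estimates.

The results have limits. The sampler uses fixed partitions rather than learned splits, and it needs $s$ and $L$. Its constants can grow quickly with the depth of the formula, so we make no claim about practical performance. The lower bounds are worst-case over graphs, and particular effects may need less smoothness. The boundary case and the exact sample size below the threshold remain open.

## Appendix A. Implementation Details

It remains to construct the coin for $\Lambda q(\mathbf v)$.

**Stacks of observations.** Put $t_0=n/(4J+2)$. Draw $2J+1$ independent Poisson$(t_0)$ numbers and allocate that many observations to the $2J+1$ projections in (2). The sampler fails if the total exceeds $n$. Give each observation an independent uniform time in $[0,t_0]$. Apart from this failure, each projection has its own Poisson process with intensity $q\,d\mu\,dt$.

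For a box $B$ of a given projection, call $B\times[(i-1)/\mu(B),\,i/\mu(B))$ its $i$-th *slab*. The slabs with $i\le t_0\mu(B)$ form the *stack* of $B$. They are read in order, and each is read at most once. All slabs are independent, and those within a stack are identically distributed.

**One projection.** On the box $B$ containing $\mathbf v$, a projection $\Pi$ has the form

$$
\Pi q(\mathbf v)=\frac1{\mu(B)}\int_B\kappa_B(\mathbf v,\mathbf v')\,q(\mathbf v')\,d\mu(\mathbf v').
$$

Here $\kappa_B$ is a product of rescaled Legendre kernels and is bounded by a constant. Let $\bar q$ be the average of $q$ over $B$.

1. A slab is empty with probability $e^{-\bar q}\in[e^{-2L},e^{-1/(2L)}]$. Apply the factory for $\theta\mapsto-\log\theta/(4L)$ to these indicators. This gives a coin $\xi$ with mean $\bar q/(4L)$.
2. Read further slabs until one is nonempty, and let $\mathbf V'$ be its earliest point. Then $\mathbf V'$ is independent of $\xi$ and has density proportional to $q$ on $B$.

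The variable $4L\,\xi\,\kappa_B(\mathbf v,\mathbf V')$ is bounded and has mean $\Pi q(\mathbf v)$.

**The signed sum.** Add these variables with the signs in (2). The sum $Z$ has mean $\Lambda q(\mathbf v)$, and $|Z|\le z_0$ for a known constant $z_0\ge4L$. Toss a coin with probability $(1+Z/z_0)/2$. Its unconditional mean lies in $[\frac12+\frac1{4Lz_0},\frac34]$. Apply the factory for $\theta\mapsto2\theta-1$ to independent repetitions of this coin. The result has mean $\Lambda q(\mathbf v)/z_0\in[1/(2Lz_0),1/2]$, as required.

## Appendix B. Derivations and Proofs

### B.1 Proof of Proposition 1

Extend the Poisson processes to all times, so that the stacks are infinite, and allow infinitely many trials. Every request then receives a new independent slab whose law depends only on its stack. By induction over the formula, repeated calls at a point return independent coins with the stated means.

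The trials are therefore i.i.d., each accepts with probability at least $\theta_F$, and the accepted values are i.i.d. from $Q_{\Lambda q}$. We bound the probability that the actual sampler differs from this idealized one. The Poisson total exceeds $n$ with probability at most $e^{-cn}$. There are fewer than $m$ acceptances with probability at most $e^{-cm}$. It remains to show that no stack runs out.

*Total cost of a call.* The number of slabs read by a call has exponential tails, uniformly in $\mathbf v$. To see this, suppose that a procedure makes $N$ subcalls with i.i.d. costs $C_i$, and that $N$ and $C_i$ have uniform exponential tails. For a large constant $A$,

$$
\mathbb P\Big(\sum_{i\le N}C_i>t\Big)\le\mathbb P(N>t/A)+\mathbb P\Big(\sum_{i\le t/A}C_i>t\Big)\le Ce^{-ct}.
$$

This needs no independence between $N$ and the $C_i$. The claim follows by induction, since factories and geometric waiting times have such tails.

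*Load on one stack.* For a set $S$ of continuous coordinates, let $\mathbf v^S$ be $\mathbf v$ with those coordinates redrawn uniformly. Let $B'$ be the continuous part of the box $B$. We claim that the expected number of slabs that a call at $\mathbf v$ reads from the stack of $B$ is at most

$$
C\sum_S\mathbb P(\mathbf v^S\in B'). \tag{3}
$$

The coin of Appendix A reads only from boxes containing $\mathbf v$, so the term $S=\emptyset$ suffices for it. Products add loads. Reciprocals multiply the expected load by a bounded factor, by Wald's identity. Marginalization averages the bound over one coordinate, which preserves its form. Substitution does not change the continuous coordinates. This proves (3).

In a trial, all continuous coordinates outside $K$ are uniform, and $B$ has side $h$ along $K$. Hence (3) has expectation at most $C\mu(B)h^{-k}$. Over all trials, the expected load on the stack is at most

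$$
\lambda_B:=C_1m\,\mu(B)h^{-k}\gtrsim m/M=m^\epsilon.
$$

*Concentration.* Except with probability $Cm\exp(-cm^{\epsilon/2})$, no trial reads more than $m^{\epsilon/2}$ slabs. Truncate the load of each trial at this level. Chernoff's inequality shows that the total truncated load exceeds $2\lambda_B$ with probability at most $\exp(-\lambda_B/(3m^{\epsilon/2}))$. There are $O(Mh^{-k})=O(n)$ stacks, so a union bound applies. Finally, $2\lambda_B\le t_0\mu(B)$ whenever $m\le c_1nh^k$ with $c_1$ small enough. ∎

### B.2 Expansion of a Formula

Each projection is bounded in the supremum norm by a constant, and projections on disjoint sets of coordinates commute. By Taylor's theorem, if $g$ has bounded $s$-Hölder norm in the coordinates $S$, uniformly in the others, then

$$
\|(I-\Pi^S_h)g\|_\infty\lesssim h^s. \tag{4}
$$

**Lemma 6.** *For admissible $q$, the function $T_q$ is bounded above and below by positive constants. There is a linear map $\dot T_q$ with $\|\dot T_q\delta\|_\infty\lesssim\|\delta\|_\infty$ and the following properties.*

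*(i) If $q+\delta$ is admissible, then $\|T_{q+\delta}-T_q-\dot T_q\delta\|_\infty\lesssim\|\delta\|_\infty^2$.*

*(ii) If $p\in\mathcal P$ and $\Pi^R_\beta\delta=0$, then $\|\dot T_p\delta\|_\infty\lesssim\beta^s\|\delta\|_\infty$.*

*(iii) If $k=0$ and $|f|\le1$, there are functions $\varphi_q$ such that, for admissible $q$ and $q+\delta$,*

$$
Q_{q+\delta}f=Q_qf+\int\varphi_q\,\delta\,d\mu+O(\|\delta\|_\infty^2),\qquad \|\varphi_q\|_\infty\lesssim1,\qquad\|\varphi_{q+\delta}-\varphi_q\|_\infty\lesssim\|\delta\|_\infty.
$$

**Proof.** By induction over (F1)–(F4), each $F(q)$ is bounded above and below and is Lipschitz in $q$ for the supremum norm. It also has a first-order expansion with remainder $O(\|\delta\|_\infty^2)$. The derivatives obey

$$
(FG)^{\boldsymbol\cdot}=\dot FG+F\dot G,\qquad(1/F)^{\boldsymbol\cdot}=-\dot F/F^2,
$$

and differentiation commutes with marginalization and substitution. This proves (i). The same induction shows that $F(p)$ has bounded $s$-Hölder norm for $p\in\mathcal P$.

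We now track the form of the derivative. Products and reciprocals multiply it by formulas. Marginalization renames a coordinate as a new integration variable, and substitution replaces a discrete coordinate by a constant. Consequently $\dot T_q\delta(\mathbf y)$ is a finite sum of terms

$$
\int G_q(\mathbf y,\mathbf w)\,\delta\big(\pi(\mathbf y,\mathbf w)\big)\,d\mu(\mathbf w). \tag{5}
$$

Here $\mathbf w$ lists the integration variables, each of which is a copy of one coordinate of $\mathcal V$. Up to sign, $G_q$ is a product of formulas evaluated at points assembled from $\mathbf y$, $\mathbf w$ and constants. Coordinate $j$ of $\pi$ is either $y_j$, a copy of coordinate $j$ in $\mathbf w$, or a constant. A constant is possible only if $j$ is discrete or $j\in K$.

For (ii), note that (1) integrates over all of $R$. The $R$-coordinates of $\pi$ are therefore distinct components of $\mathbf w$, and these components enter $\delta$ nowhere else. Integrate over them first. Since $\Pi^R_\beta\delta=0$, we may subtract from $G_p$ its projection in these components. The function $G_p$ is $s$-Hölder, so (4) gives the claim.

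For (iii), the derivative of $Q_qf$ is

$$
\frac{\int(f-Q_qf)\,\dot T_q\delta\,d\mu}{\int T_q\,d\mu}.
$$

Insert (5). As $k=0$, the continuous coordinates of $\pi$ are distinct uniform variables once $\mathbf y$ is integrated too. A constant discrete coordinate is represented by a bounded multiple of an indicator. Fubini's theorem thus gives the form $\int\varphi_q\delta\,d\mu$. The bounds on $\varphi_q$ follow because $G_q$, $Q_qf$ and $1/\int T_q\,d\mu$ are bounded and Lipschitz in $q$. ∎

In particular, $\phi_f=\varphi_p-\int\varphi_p\,p\,d\mu$.

**Lemma 7.** *Let $p\in\mathcal P$. Then $\|\Lambda p-p\|_\infty\lesssim h^s+M^{-s/d}$. If $M$ is large enough and $h$ small enough, then*

$$
\|T_{\Lambda p}-T_p\|_\infty\lesssim h^s+M^{-s/D+s/(Jd)}.
$$

*For $k=0$, the terms $h^s$ and the condition on $h$ are omitted.*

**Proof.** Let $\Lambda^\circ$ be (2) without the factor $\Pi^K_h$. Since $\sum_\ell\Gamma_\ell=\Pi^R_{\beta_J}$,

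$$
I-\Lambda^\circ=\sum_{\ell=0}^J\Gamma_\ell\,(I-\Pi^O_{\alpha_\ell})+(I-\Pi^R_{\beta_J}). \tag{6}
$$

Apply (6) to $p$ and call the resulting terms $\delta_0,\dots,\delta_J,\delta_{J+1}$. By (4),

$$
\|\delta_\ell\|_\infty\lesssim\alpha_\ell^s\quad(\ell\le J),\qquad\|\delta_{J+1}\|_\infty\lesssim\beta_J^s.
$$

All $\alpha_\ell$, as well as $\beta_J$, are at most $M^{-1/d}$. Moreover $\|\Lambda p-\Lambda^\circ p\|_\infty=\|\Lambda^\circ(\Pi^K_h-I)p\|_\infty\lesssim h^s$. This proves the first claim, and shows that $\Lambda p$ and $\Lambda^\circ p$ are admissible for large $M$ and small $h$.

Lemma 6(i) now gives

$$
\|T_{\Lambda p}-T_p\|_\infty\lesssim h^s+M^{-2s/d}+\sum_{\ell=0}^{J+1}\|\dot T_p\delta_\ell\|_\infty.
$$

We have $M^{-2s/d}\le M^{-s/D}$. By Lemma 6(ii), the term $\ell=J+1$ is $O(\beta_J^{2s})=O(M^{-s/D})$. If $d_O=0$, the other terms vanish. Otherwise, the term $\ell=0$ is $O(M^{-s/d_O})=O(M^{-s/D})$.

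For $1\le\ell\le J$, the grids are nested, so $\Pi^R_{\beta_{\ell-1}}\delta_\ell=0$. Lemma 6(ii) bounds the corresponding term by a multiple of

$$
(\alpha_\ell\beta_{\ell-1})^s\lesssim(\alpha_\ell\beta_\ell)^sM^{s/(Jd)}.
$$

By the definition of the widths, $\alpha_\ell\beta_\ell\le M^{-e(\ell)}$ for an affine function $e$ with $e(0)=1/d_O$ and $e(J)=2/d$. Hence $e(\ell)\ge1/D$ for all $\ell$. ∎

### B.3 Proof of Theorem 2

Both $T_p$ and $T_{\Lambda p}$ are bounded above and below. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ therefore give

$$
\mathrm{TV}\big(Q_{\Lambda p}^{\otimes m},Q_p^{\otimes m}\big)\lesssim\sqrt m\,\|T_{\Lambda p}-T_p\|_\infty. \tag{7}
$$

We may assume that $n$ is large, by enlarging $C$.

(a) Choose $J$ large and $\epsilon$ small so that $(1-\epsilon)(s/D-s/(Jd))\ge s/D-\eta$. Generate $\lfloor c_1n\rfloor$ outputs and keep the first $m$. The bound follows from Proposition 1, Lemma 7 and (7). If $s>D/2$, take $\eta<s/D-1/2$.

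(b) The claim is trivial for $m>m_*$. By monotonicity, and after decreasing $\tau$, it suffices to treat $\sqrt{m_*}\le m\le m_*$. Choose $J$ and $\epsilon$ with $(1-\epsilon)(s/D-s/(Jd))\ge1/2+\tau'$ for some $\tau'>0$. Let $h$ be the smallest power of $1/2$ with $c_1nh^k\ge m$, so that $h\lesssim(m/n)^{1/k}\to0$. Proposition 1, Lemma 7 and (7) bound the error by a multiple of

$$
\sqrt m\,(m/n)^{s/k}+m^{-\tau'}+n\exp(-c_2m^{\epsilon/2}).
$$

The first term equals $(m/m_*)^{1/2+s/k}$, and the others are $O(n^{-\tau})$. ∎

### B.4 Proofs of Theorem 3 and Corollary 4

Assume $|f|\le1$. Each run uses $b$ observations and returns $m=\lfloor c_1b\rfloor$ values. By Lemma 7, we can choose $J$, $\epsilon$ and $\tau>0$ so that $\|T_{\Lambda p}-T_p\|_\infty\lesssim b^{-1/2-\tau}$. Choose $\rho<1$ with $\rho(1/2+\tau)>1/2$. Then

$$
Q_{\Lambda p}f-Q_pf=o(n^{-1/2}). \tag{8}
$$

Let $G$ be the average of $f$ over the outputs of one run on a randomly ordered subsample. Let $H$ be its conditional expectation given the subsample. It is a symmetric function of $b$ observations, with $|H|\le1$. By Proposition 1, whenever $q$ and $\Lambda q$ are admissible,

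$$
\mathbb E_qH=Q_{\Lambda q}f+O(b^{-10}),\qquad\mathbb E_q(G-Q_{\Lambda q}f)^2\lesssim1/b. \tag{9}
$$

*Linearization.* Let $U$ be the average of $H$ over all subsamples of size $b$. Given the data, $\hat Q_nf$ is an average of i.i.d. variables with mean $U$. By (9), $\mathbb E(\hat Q_nf-U)^2\lesssim1/(n\log n)$.

Put $\psi_n(\mathbf v)=b\,\{\mathbb E[H\mid\mathbf V_1=\mathbf v]-\mathbb EH\}$. In the Hoeffding decomposition of $U$, the variance of the component of order $j$ is that of the corresponding component of $H$ multiplied by $\binom bj/\binom nj\le(b/n)^j$. Hence

$$
\mathbb E\Big(U-\mathbb EH-\frac1n\sum_{i=1}^n\psi_n(\mathbf V_i)\Big)^2\le\frac{b^2}{n^2}\operatorname{Var}H\lesssim\frac b{n^2}=o(1/n).
$$

In view of (8) and (9), it remains to prove that $\psi_n\to\phi_f$ in $L^2(p)$.

*Identification of the limit.* Let $|g|\le1$ and $\int gp\,d\mu=0$. Put $q_t=p(1+tg)$ and $\Theta(t)=\mathbb E_{q_t}H$. Differentiating the product density gives

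$$
\Theta'(0)=\int\psi_n\,g\,p\,d\mu,\qquad|\Theta''(t)|\le b^2\quad(|t|\le1).
$$

Take $t=b^{-4}$. For large $n$, both $q_t$ and $\Lambda q_t$ are admissible. Evaluate $(\Theta(t)-\Theta(0))/t$ by (9) and Lemma 6(iii), and use that $\Lambda$ is self-adjoint in $L^2(\mu)$. Uniformly in $g$, this yields

$$
\int\big(\psi_n-\Lambda\varphi_{\Lambda p}\big)\,g\,p\,d\mu=O(b^{-2}).
$$

Let $\zeta$ be $\psi_n-\Lambda\varphi_{\Lambda p}$, centered under $p$. Then $|\zeta|\le Cb$, and the choice $g=\zeta/(Cb)$ gives $\int\zeta^2p\,d\mu=O(1/b)$.

Finally, $\|\varphi_{\Lambda p}-\varphi_p\|_\infty\to0$ by Lemmas 6 and 7. Also $\Lambda\varphi_p\to\varphi_p$ in $L^2(\mu)$, by (6). Indeed, the $\Gamma_\ell$ are contractions in $L^2(\mu)$, and $\Pi^O_{\alpha_\ell}$ and $\Pi^R_{\beta_J}$ converge strongly to the identity. Thus $\psi_n\to\phi_f$, which proves Theorem 3. ∎

For Corollary 4, rescale so that $|f|\le1$ and append an independent uniform sign $Z$ to each observation. In $F$, replace the input density by its marginal over $Z$, and multiply the result by the known function $1+zf(\mathbf y)/2$. Take $Z$ as the only outcome. The new query has $d_O=0$ and the same $d$, and its mean is $Q_pf/2$. Apply Theorem 3. The functional depends on the enlarged density only through the law of $\mathbf V$, so twice the resulting estimator has influence function $\phi_f$. ∎

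### B.5 Proof of Theorem 5

Code $A\in\{0,1\}$ and $Y\in\{-1,1\}$. Parts (a) and (b) use the same perturbation, in dimension $d'=d$ and $d'=d_O$ respectively.

Choose a smooth $\psi$ with compact support in $(0,1)^{d'}$ such that $|\psi|\le1$, $\int\psi=0$ and $\int\psi^2\ge0.9$. Divide the cube of the first $d'$ covariates into $N$ equal cells, and let $\psi_j$ be $\psi$ rescaled to cell $j$. For independent uniform signs $\sigma_j$, put

$$
u_\sigma=\eta\sum_{j=1}^N\sigma_j\psi_j,\qquad\eta=cN^{-s/d'},\qquad p_\sigma(\mathbf x,a,y)=1+u_\sigma(\mathbf x)\,\gamma(a,y),
$$

where $|\gamma|\le1$. For small $c$, all $p_\sigma$ belong to $\mathcal P$. Below, $\omega\to\infty$ sufficiently slowly.

**(a)** This is the usual mixture argument, as in Robins et al. (2009). Take $\gamma(1,1)=1$, $\gamma(0,1)=-1$ and $\gamma(\cdot,-1)=0$. Then $\mathbf X$ is uniform, and since $\int u_\sigma=0$,

$$
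Q_{p_\sigma}(Y=1)=\int\frac{1+u_\sigma}{2+u_\sigma}=\frac12-\int\frac{u_\sigma^2}{4(2+u_\sigma)}\le\frac12-\frac{\eta^2}{14}.
$$

Under $p\equiv1$ this probability is $1/2$. The $\chi^2$ divergence of the mixture of the $p_\sigma^{\otimes n}$ from the uniform law satisfies

$$
1+\chi^2=\mathbb E_{\sigma,\sigma'}\Big(1+\tfrac12\int u_\sigma u_{\sigma'}\Big)^n\le\exp(n^2\eta^4/N).
$$

Take $N\asymp\omega n^{2d/(4s+d)}$. Then $\chi^2\to0$, so the output of any sampler has asymptotically the same law under $p\equiv1$ and under the mixture. On the other hand $m\eta^4\to\infty$. The frequency of $Y=1$ therefore separates the corresponding target samples with error probabilities tending to zero. Hence $2\Delta_n(m)\ge1-o(1)$.

**(b)** By monotonicity, assume $m\le n$. Take $\gamma(1,y)=y$ and $\gamma(0,y)=1$. The target density is then

$$
(1+u_\sigma/2)(1+y\,u_\sigma).
$$

Each cell has probability $1/N$ under both the data distribution and the target. With $N\asymp\omega n^2/m$, we have

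$$
m/N\to0,\qquad n^2/(Nm)\to0,\qquad m\eta^2\to\infty.
$$

From a list of $m$ outputs, keep only the first in each occupied cell, and define

$$
S_\sigma=\sum_{i\text{ kept}}\mathbb 1\{Y_i=1\}\,\big(u_\sigma(\mathbf X_i)-\eta^2\big).
$$

Suppose first that the list is a true target sample. With probability tending to one, at least $m/2$ outputs are kept. Given the cell labels, the summands are independent with variance at most $4\eta^2$. Each has mean

$$
\frac12\Big(\frac32\eta^2\int\psi^2-\eta^2\Big)+O(\eta^3)\ge\frac{\eta^2}8.
$$

By Chebyshev's inequality, $\mathbb P(S_\sigma\ge m\eta^2/20)\to1$, uniformly in $\sigma$.

Now suppose that the list comes from an arbitrary sampler and that $\sigma$ is random. The likelihood factorizes over the cells, and the output depends on $\sigma$ only through the data. Given the data and the output, the $\sigma_j$ are thus independent, with means

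$$
\tanh\Big(\sum_{i\text{ in cell }j}\operatorname{artanh}\big(\eta\,\psi_j(\mathbf X_i)\,\gamma(A_i,Y_i)\big)\Big),
$$

where the sum is over observations. Let $n_j$ be the number of observations in cell $j$. The absolute value of this mean is at most $\eta$ if $n_j\le1$, and at most $2\eta n_j$ in general.

A summand of $S_\sigma$ from a cell with $n_j\le1$ therefore has nonpositive conditional mean. It follows that $S_\sigma$ has conditional mean at most $2\eta^2\sum_{j:n_j\ge2}n_j$ and conditional variance at most $m\eta^2$. Since $\mathbb E\sum_{j:n_j\ge2}n_j\le n^2/N$, Markov's and Chebyshev's inequalities give

$$
\mathbb P(S_\sigma\ge m\eta^2/20)\le\frac{80\,n^2}{Nm}+\frac{1600}{m\eta^2}\to0.
$$

For some $\sigma$, the output and the target sample are thus at total variation distance $1-o(1)$.

**(c)** Let $\psi$ now be smooth and compactly supported on $\mathbb R^k$, with $\psi(0)=1$. Compare $p\equiv1$ with

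$$
p(\mathbf x,y)=1+y\,\eta\,\psi\big((\mathbf x-\mathbf a)/h\big),\qquad\eta=ch^s,\qquad h=n^{-1/(2s+k)}/\omega.
$$

The $\chi^2$ divergence per observation is $O(\eta^2h^k)=o(1/n)$, so the two data distributions are asymptotically indistinguishable. The target probabilities of $Y=1$ differ by $\eta/2$, and $m\eta^2\to\infty$. The conclusion follows as in (a). ∎
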